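# Pair copulas with hidden variables – a Kolmogorov–Arnold theorem for positive Hölder densities

Claude

*Autonomous unpublished manuscript*

Keywords: vine, belief net, pair copula, simplifying assumption, hidden variable, superposition, information.
Mathematics Subject Classification: 62H05, 62H22, 26B40, 94A17.

**Abstract**

Vines and continuous belief nets build a joint distribution from bivariate copulas. When these copulas do not vary with the conditioning variables, the model consists of finitely many functions of two variables. We ask which densities are exact margins of such a model, if finitely many hidden variables are allowed and every bivariate copula density is continuous and positive on the closed square.

For belief nets and $d\ge3$, every positive $\alpha$-Hölder copula density on $[0,1]^d$ is such a margin if and only if $\alpha>1/2$. One graph with $3d-2$ hidden variables serves for all these densities. For regular vines, with any finite number of hidden variables, the smoothness needed grows linearly with $d$. We also give a continuous positive density in three dimensions that has no representation with finite information, even if unbounded copula densities are admitted.

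## 1. Introduction

Bedford and Cooke [4] introduced vines in order to specify high-dimensional distributions through bivariate pieces. In their construction the copula of two variables, given some others, may vary with the values of those others. It is then a function of many variables. Most applications remove this freedom by the *simplifying assumption* that every conditional copula is constant [1, 8, 18]. The model then consists of functions of two variables only, and one wants to know how much has been lost.

Theorem 3 of [4] suggests that hidden variables might recover everything. It states that any distribution is a margin of a Markov tree with one more variable. The copulas there may be singular, so the extra variable can simply encode the whole vector. Hilbert's thirteenth problem has a trivial solution of the same kind when discontinuous functions are allowed. Kolmogorov [10] and Arnold showed that continuous functions of two variables suffice. Here we ask the corresponding question for copulas with continuous positive densities.

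We work with belief nets whose arcs carry constant conditional copulas [12, 2], and call them *nets*. They include Markov trees and simplified regular vines. Our main result is that, for $d\ge3$, nets with continuous positive copula densities represent all positive $\alpha$-Hölder copula densities exactly when $\alpha>1/2$. The exponent does not depend on $d$, and $3d-2$ hidden variables are enough.

The construction needs smoothness of each successive conditional density only in its own variable. It therefore also represents the minimum information vines of [4] with arbitrary continuous conditional rank correlations in $(-1,1)$. Its main device is that a very weak dependence can shift a conditional distribution function slightly, and an oscillating copula can turn this shift into a phase of order one.

Regular vines cannot match this. With continuous positive copula densities and any finite number of hidden variables, their critical exponent lies between $\frac14\lfloor(d+4)/7\rfloor$ and $d/2$. Unbounded densities change the problem, since every Hölder density is a margin of a Markov tree with finite information. We show, however, that some continuous positive densities are not margins of any net with finite information.

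Section 2 contains the definitions. Section 3 shows how to add one observed variable to a net, and Section 4 proves the Representation Theorem. Section 5 proves sharpness and the result on information. Section 6 treats regular vines.

Without hidden variables, simplified vines are dense for the uniform distance between distribution functions, but not for stronger distances [16]. Hidden variables were combined with pair copulas in the factor models of Krupskii and Joe [11]. Several classical ideas enter our proofs. Lemma 1 is a version of Bernstein's theorem for the tensor algebras of Varopoulos, proved with a Salem–Zygmund product; see [9]. Successive correction, as in Lemma 3, is the scheme of [10]. The use of metric entropy to exclude superpositions is due to Vitushkin and Kolmogorov; see [14]. The Cauchy–Schwarz step in Lemma 7 follows the discrepancy method of [5].

## 2. Definitions and Preliminaries

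All variables in our models are uniform on $[0,1]$. Other continuous marginals are obtained by quantile transformations. A *copula density* is a density on $[0,1]^d$ with uniform marginals, and *positive* means strictly positive on the closed cube. We write $\|\cdot\|$ for the supremum norm and $C^\alpha$ for the Hölder class, with derivatives when $\alpha>1$. A bivariate copula density $c$ has conditional distribution function
$$h(t|v)=\int_0^t c(s,v)\,ds .$$

**Definition 1 (residuals).** *The residuals of a list $(Y_1,\dots,Y_k)$ with a joint density are $\xi_j=F(Y_j\mid Y_1,\dots,Y_{j-1})$, where $F$ denotes the conditional distribution function.*

The residuals are independent and uniform. If the joint density is continuous and positive, then $y\mapsto\xi$ is a homeomorphism of the cube.

**Definition 2 (net).** *A net is a finite sequence of variables constructed as follows. Each new variable is given an ordered list of distinct earlier variables, its parents, and one bivariate copula density $c_j$ for each parent. Let $\xi_1,\dots,\xi_k$ be the residuals of that list, and put*
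$$H_0(t)=t,\qquad H_j(t)=h_j(H_{j-1}(t)\mid\xi_j).$$
*The distribution function of the new variable, given all earlier variables, is $H_k$.*

Integrating out $\xi_k,\dots,\xi_{j+1}$ shows that $H_j$ is the distribution function given the first $j$ parents. Thus $c_j$ is the copula density of the new variable and its $j$th parent, given the preceding parents, whatever their values. The joint density is the product of all the factors $c_j(H_{j-1},\xi_j)$. Its information relative to the uniform density is therefore the sum of the numbers $\iint c_j\log c_j$, as in the Information Decomposition Theorem of [4].

**Definition 3 (regularity).** *A net is continuous if all its copula densities are continuous and positive. It is bounded if they all lie between two positive constants. A density $f$ is a margin of a net if it is the joint density of some of its variables. These variables are called observed, and the others hidden.*

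By induction, a continuous net has a continuous positive joint density. In a bounded net all marginal and conditional densities are bounded.

**Definition 4 (the class $\mathcal A$).** *A function $\varphi(y,t)$ on $[0,1]^k\times[0,1]$ belongs to $\mathcal A$ if*
$$\varphi(y,t)=\sum_j\gamma_j(y)a_j(t)$$
*with continuous factors and $\sum_j\|\gamma_j\|\|a_j\|<\infty$. The infimum of these sums is denoted $\|\varphi\|_{\mathcal A}$.*

**Lemma 1.** *Suppose that $\varphi$ is continuous and $|\varphi(y,t)-\varphi(y,t')|\le L|t-t'|^\alpha$ for all $y,t,t'$, where $L>0$ and $\alpha>1/2$. Then $\varphi\in\mathcal A$.*

Proof: Let $\varphi_n$ interpolate $\varphi$ linearly in $t$ between the multiples of $2^{-n}$. Then $\varphi_0$ is a sum of two products, and $\varphi_n\to\varphi$ uniformly. With $m=2^n$,
$$\varphi_{n+1}-\varphi_n=\sum_{k=1}^m d_k(y)\Lambda_k(t),\qquad \|d_k\|\le\delta:=Lm^{-\alpha},$$
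where the $\Lambda_k$ are tent functions of height one on non-overlapping intervals. For $\sigma\in\{-1,1\}^m$ put
$$G_\sigma(y)=\delta\sqrt m\ \operatorname{Im}\prod_k\Big(1+\frac{\mathrm i\,\sigma_kd_k(y)}{\delta\sqrt m}\Big).$$
Then $\|G_\sigma\|\le\delta\sqrt{\mathrm em}$, and the average of $\sigma_kG_\sigma$ over $\sigma$ is $d_k$. Hence $\varphi_{n+1}-\varphi_n$ is the average of the products $G_\sigma(y)\sum_k\sigma_k\Lambda_k(t)$. Its $\mathcal A$-norm is at most $\sqrt{\mathrm e}\,L\,2^{n(1/2-\alpha)}$, which is summable. □

## 3. Adding one observed variable

Throughout this section $Y=(Y_0,\dots,Y_k)$ is a list of distinct variables in a continuous net, with residuals $\xi_0=Y_0,\xi_1,\dots,\xi_k$. For a continuous function $\gamma$ of $Y$ put
$$P\gamma=\gamma-E[\gamma\mid Y_0].$$
This is a projection of norm at most 2.

A *cosine polynomial* is a finite linear combination of the functions $\prod_i\cos(\pi\nu_i\xi_i)$, where the $\nu_i$ are non-negative integers. Cosine polynomials are uniformly dense in the continuous functions of $Y$, and $P$ maps them to cosine polynomials.

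**Lemma 2.** *One can add a variable $U$ with parents $Y$, keeping the net continuous, so that every cosine polynomial equals $E[\sigma(U)\mid Y]$ for some continuous $\sigma$.*

Proof: For each multi-index $\nu$ choose a $C^1$ function $\kappa_\nu$ that equals $\varepsilon_\nu(t-t_\nu)$ near a point $t_\nu$, with $\varepsilon_\nu>0$. Take the supports disjoint and contained in $(0,1)$, and make $\sum_\nu\|\kappa_\nu'\|\le1/2$. Put $\psi_0=0$ and $\psi_n(v)=\cos(\pi nv)$ for $n\ge1$. Assign to the parent $Y_i$ the copula density
$$1+\sum_\nu\kappa_\nu'(t)\psi_{\nu_i}(v).$$

Each of the resulting maps $h_i(\cdot|v)$ fixes $t_\nu$ and is affine near it, with slope in $[1/2,3/2]$. On a neighbourhood of $t_\nu$ that does not depend on $Y$, the conditional density of $U$ is therefore
$$\prod_i\big(1+\varepsilon_\nu\psi_{\nu_i}(\xi_i)\big).$$
This product equals $E[\sigma(U)\mid Y]$ if $\sigma$ is a continuous probability density supported in that neighbourhood. By induction on the number of non-zero entries of $\nu$, these products span the cosine polynomials. □

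The lemma gives no useful bound on $\|\sigma\|$, and none will be needed.

**Lemma 3.** *If $\gamma$ is continuous and $P\gamma=\gamma$, then*
$$\gamma=\sum_n\lambda_nP(\sin\Theta_n),\qquad \lambda_n\ge0,\quad \sum_n\lambda_n\le2\|\gamma\|,$$
*where the $\Theta_n$ are cosine polynomials with $P\Theta_n=\Theta_n$.*

Proof: Suppose that $\|\gamma\|=1$. Since $|x-\sin x|\le1/6$ on $[-1,1]$, we have $\|\gamma-P(\sin\gamma)\|\le1/3$. Choose a cosine polynomial $\Theta=P\Theta$ within $1/12$ of $\gamma$. Then $\|\gamma-P(\sin\Theta)\|\le1/2$. Rescale the remainder and repeat. □

**Proposition 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $c_0$ be a continuous positive copula density, and let*
$$q(t|y)=1+\sum_j\gamma_j(y)a_j(t),$$
*where the factors are continuous, $P\gamma_j=\gamma_j$, $\int a_j=0$ and $\sum_j\|\gamma_j\|\|a_j\|\le\varepsilon_0$. Then one can add four variables, keeping the net continuous, with the parent lists*
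$$U:\ (Y),\qquad S:\ (U),\qquad B:\ (Y,S),\qquad X:\ (Y_0,S,B).$$
*The first copula of $X$ is $c_0$, and $T=h_0(X|Y_0)$ has conditional density $q(\cdot|Y)$ given $Y$.*

Proof: *Step 1: the target.* Put $p_\pm(t)=t\pm t(1-t)/2$. The functions $1-2p_+$ and $1-2p_-$ have no common zero. Hence there are fixed smooth functions $\tau_\pm$ with
$$(1-2p_+)\tau_++(1-2p_-)\tau_-=1 .$$
Expand each $\gamma_j$ by Lemma 3, and multiply each primitive $\int_0^ta_j$ by this identity. After renumbering and discarding zero terms we have
$$\int_0^tq(s|y)\,ds=t+\sum_j(1-2p_j(t))\,\varphi_j(t)\,P(\sin\Theta_j)(y). \tag{3.1}$$
Here $p_j\in\{p_+,p_-\}$, $\varphi_j\in C^1$ and $\varphi_j(0)=\varphi_j(1)=0$. The numbers $w_j=\|\varphi_j'\|>0$ satisfy $\sum w_j\le C\varepsilon_0$, with $C$ absolute.

Choose $\mu_j\in(0,1]$, tending to zero if there are infinitely many terms, with $\sum w_j/\mu_j^2\le2\sum w_j$. Put
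$$\ell_j=96\,w_j/\mu_j^2 .$$
Fix $\varepsilon_0$ so small that $7\sum\ell_j\le1/3$. Choose non-overlapping intervals $I_j$ of length $7\ell_j$. Place $I_j$ in $[0,1/3]$ if $p_j=p_+$, and in $[2/3,1]$ otherwise. Let $\rho$ equal 1 on $[0,1/3]$ and $-1$ on $[2/3,1]$, and be linear in between.

*Step 2: the copulas.* Take $U$ from Lemma 2, and write $\Theta_j=E[\sigma_j(U)\mid Y]$. Then $\int\sigma_j=E\Theta_j=0$.

On $I_j$ let $x\in[0,7\ell_j]$ denote the distance from the left endpoint. Let $\kappa_j$ be a $C^1$ function supported in the interior of $I_j$ and equal to 1 on the *plateau* $\ell_j\le x\le6\ell_j$. Choose a positive multiple $N_j$ of $2\pi/\ell_j$ so large that
$$\|\Theta_j\|/N_j\le\ell_j/2,\qquad \|\kappa_j'\|\|\sigma_j\|/N_j\le2^{-j-1}\qquad(j\ge1).$$
Define two continuous functions of integral zero by
$$\zeta_j=\sin(N_jx)\quad\text{for }2\ell_j\le x\le5\ell_j,$$
$$\eta_j=\cos(N_jx)\quad\text{for }3\ell_j\le x-\frac{\pi}{2N_j}\le4\ell_j,$$
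both being zero elsewhere. Put $\zeta=\frac12\sum_j\mu_j\zeta_j$.

The variable $S$ receives the copula density
$$1+\sum_j\kappa_j'(s)\sigma_j(u)/N_j .$$
The variable $B$ receives the independence copula for each $Y_i$, and the density $1+(1-2b)\zeta(w)$ for its last parent. The variable $X$ receives $c_0$, followed by the copulas with
$$h_1(t|s)=t+\tfrac12\rho(s)\,t(1-t)+\sum_j\frac{\mu_j}{4w_j}\varphi_j(t)\eta_j(s),$$
$$h_2(t|v)=t+\tfrac12\,t(1-t)(1-2v).$$
The series for the densities converge uniformly. Each new density has uniform marginals and is at least $1/4$. So the enlarged net is continuous.

*Step 3: the residuals.* The last residual used by $B$ is
$$W=F(S\mid Y)=S+\sum_j\kappa_j(S)\,\Theta_j(Y)/N_j. \tag{3.2}$$
On the $j$th plateau the conditional density of $S$ given $Y$ is 1, and $W=S+\Theta_j/N_j$. The map $S\mapsto W$ is strictly increasing, and the image of the plateau contains the support of $\zeta_j$. Thus $\zeta_j(W)=0$ unless $S$ lies on that plateau.

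Since $E[\Theta_j\mid Y_0]=0$, the variable $S$ is independent of $Y_0$. The residuals used by $X$ are therefore $Y_0$, $S$ and
$$V=B+\bar\zeta\,B(1-B),\qquad\text{where }\bar\zeta=E[\zeta(W)\mid Y_0,S].$$
Integration against the density $1+(1-2b)\zeta(W)$ gives
$$E[1-2V\mid Y,S]=\tfrac13\big(\zeta(W)-\bar\zeta\big).$$

*Step 4: the distribution of $T$.* Given all earlier variables, $T$ has distribution function $h_2(h_1(t|S)\mid V)$. We have $E[h_1(t|S)\mid Y]=t$, because $\rho$ is constant on each $I_j$ and $\eta_j$ is supported on the plateau. Writing $K(t,s)=h_1(t|s)(1-h_1(t|s))$, we obtain
$$\Pr(T\le t\mid Y)=t+\tfrac16E\big[K(t,S)\big(\zeta(W)-\bar\zeta\big)\mid Y\big].$$

Let $\Gamma=E[K(t,S)\zeta(W)\mid Y]$. The function $\bar\zeta$ vanishes when $S$ is off the plateaus. So $E[K(t,S)\bar\zeta\mid Y]$ depends only on $Y_0$, and hence equals $E[\Gamma\mid Y_0]$. It follows that
$$\Pr(T\le t\mid Y)=t+\tfrac16P\Gamma. \tag{3.3}$$

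For $s\in I_j$, with $\tilde\varphi_j=\mu_j\varphi_j/(4w_j)$,
$$K=p_j(1-p_j)+(1-2p_j)\tilde\varphi_j\,\eta_j-\tilde\varphi_j^{\,2}\eta_j^2 .$$
On the support of $\eta_j$ we have $\zeta_j(W)=\sin(N_jx+\Theta_j)$, and this support consists of whole periods. Hence the integrals over the plateau of $\zeta_j(W)$, $\eta_j\zeta_j(W)$ and $\eta_j^2\zeta_j(W)$ are $0$, $\frac12\ell_j\sin\Theta_j$ and $0$. Therefore
$$\Gamma=\sum_j\frac{\mu_j^2\ell_j}{16w_j}(1-2p_j)\varphi_j\sin\Theta_j=6\sum_j(1-2p_j)\varphi_j\sin\Theta_j ,$$
and (3.3) agrees with (3.1). □

Remark: The variable $U$ is not a parent of $B$, so it is integrated out in (3.2). The shift of $S$ is then an exact function of $Y$. Raising $N_j$ compensates for the size of $\sigma_j$ without enlarging any copula density.

## 4. The Representation Theorem

For a function $f$ on $[0,1]^d$, let $f_i$ be the function of $x_1,\dots,x_i$ obtained by integrating out the other coordinates. Proposition 1 produces only weak dependence. The next lemma lets a single hidden variable carry the rest.

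**Lemma 4.** *Let $f$ be a continuous positive copula density with $f_i\in\mathcal A$ for $2\le i\le d$. There is an interval $J$ of positive length with the following property. For every $\delta>0$ there are continuous positive copula densities $c_1,\dots,c_d$, with $c_i(\cdot,z)=1$ for $z\in J$, such that*
$$e(x)=f(x)-\int_0^1\prod_ic_i(x_i,z)\,dz$$
*satisfies $\|e_i\|_{\mathcal A}<\delta$ for $2\le i\le d$.*

Proof: Let $\Lambda_0,\dots,\Lambda_m$ be the piecewise linear partition of unity with knots $k/m$. Put
$$\pi_k=\frac{\Lambda_k+m^{-2}}{1+(m+1)m^{-2}},\qquad \bar\pi_k=\frac{\pi_k}{\int\pi_k},\qquad Qu=\sum_k\bar\pi_k\int u\pi_k .$$
The operator $Q$ is positive, fixes constants and preserves integrals. As $m\to\infty$, it and its tensor powers converge to the identity on every continuous function. Dominated convergence in the series of Definition 4 gives $\|(Q^{\otimes d}f-f)_i\|_{\mathcal A}\to0$. Fix a large $m$.

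With $\theta=\frac12\min f$ we can write
$$Q^{\otimes d}f=\theta+\sum_kw_k\prod_i\bar\pi_{k_i}(x_i),\qquad w_k\ge0,\quad\sum_kw_k=1-\theta .$$
Put $c_i(\cdot,z)=1$ for $z\in[0,\theta]$. Divide the rest of $[0,1]$ into intervals of lengths $w_k$, and put $c_i(\cdot,z)=\bar\pi_{k_i}$ on the $k$th. These are copula densities, and their mixture is $Q^{\otimes d}f$.

Now convolve each $c_i$ in $z$, modulo 1, with a narrow continuous probability density. The results are continuous positive copula densities, equal to 1 on $J=[\theta/3,2\theta/3]$. As the width tends to zero, their mixtures converge uniformly to $Q^{\otimes d}f$. They lie in a fixed finite-dimensional space, so they also converge in the required norms. □

**Theorem 1 (Representation Theorem).** *Let $f$ be a continuous positive copula density on $[0,1]^d$, with $f_i\in\mathcal A$ for $2\le i\le d$. Then $f$ is a margin of a continuous net with $3d-2$ hidden variables. The parent lists depend only on $d$.*

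Proof: Fix a continuous probability density $b$ supported in $J$. Take $c_i$ and $e$ from Lemma 4, with $\delta\|b\|\le1/2$. The univariate margins of $e$ vanish.

Start with a hidden variable $Z$. Add $X_1$ with the single parent $Z$ and the copula $c_1$. We add $X_2,\dots,X_d$ in turn so that, with $T_i=h_i(X_i|Z)$, the vector $(Z,T_1,\dots,T_i)$ has density
$$1+b(z)\,e_i(t_1,\dots,t_i). \tag{4.1}$$
This holds for $i=1$. At stage $i$ put $Y=(Z,X_1,\dots,X_{i-1})$, which is a homeomorphic image of $(Z,T_1,\dots,T_{i-1})$. The required conditional density of $T_i$ is
$$q=1+\frac{b\,(e_i-e_{i-1})}{1+b\,e_{i-1}},\qquad\text{and}\qquad\|q-1\|_{\mathcal A}\le4\delta\|b\| .$$

The function $q-1$ has integral zero in $t_i$. For each $t_i$ it also has conditional mean zero given $Z$. In an expansion of $q-1$ we may therefore replace $a_j$ by $a_j-\int a_j$ and $\gamma_j$ by $P\gamma_j$, at the cost of a factor 4. For small $\delta$, Proposition 1 applies with $c_0=c_i$. It gives (4.1) with three more hidden variables.

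Where $b(z)\ne0$ we have $c_i(\cdot,z)=1$ and $h_i(x|z)=x$. The density of $(Z,X_1,\dots,X_d)$ is thus
$$\prod_ic_i(x_i,z)+b(z)e(x),$$
and its integral over $z$ is $f$. □

Lemma 1 now gives the sufficiency part of the main result.

**Corollary 1.** *Every positive copula density in $C^\alpha([0,1]^d)$, with $\alpha>1/2$, is a margin of a continuous net with $3d-2$ hidden variables.*

**Corollary 2.** *Consider a regular vine on $d$ variables, not assumed simplified. Suppose that its conditional copula densities $c_e(u,v;x_{D_e})$ are positive, jointly continuous, and Lipschitz in $(u,v)$ uniformly in $x_{D_e}$. Then its density is a margin of a continuous net with $3d-2$ hidden variables.*

Proof: Number the variables in reverse by repeatedly deleting a conditioned variable of the top edge. By the density formula of [3], $f_i/f_{i-1}$ is a product of factors $c_e$ in which $x_i$ occurs only through the argument $F(x_i|x_{D_e})$. That argument is uniformly Lipschitz in $x_i$. So Lemma 1 applies to each $f_i$. □

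Remark: The minimum information copula density has the form $k(u)k(v)\exp(\theta(u-\frac12)(v-\frac12))$ and varies continuously with its rank correlation [15]. The marginal constraint makes $\log k$ Lipschitz with constant $|\theta|/2$. Corollary 2 therefore covers the vines of [4] built from these copulas, whenever the conditional rank correlations are continuous on the closed cube and take values in $(-1,1)$.

For comparison we record what a single hidden variable achieves.

**Proposition 2.** *Every positive copula density in $C^\alpha([0,1]^d)$, with $\alpha>d/2$, is a margin of a Markov tree with one hidden variable and continuous positive copula densities.*

Proof: Extend $f$ to a periodic $C^\alpha$ function on a larger cube. By Bernstein's theorem in $d$ variables, its Fourier series converges absolutely [17]. So $f$ is an absolutely convergent sum of products of $d$ univariate functions. The proof of Lemma 4 makes $e$ arbitrarily small in the corresponding norm. Splitting each factor into its mean and the remainder, we get
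$$e=\sum_j\lambda_j\prod_{i\in S_j}a_{ji}(x_i),\qquad \|a_{ji}\|\le1,\quad\int a_{ji}=0,\quad|S_j|\ge2,$$
with $\lambda_j>0$ and $\sum\lambda_j$ as small as we wish.

Choose $\mu_j\in(0,1/2]$ tending to zero, with $\sum\lambda_j\mu_j^{-d}\le2^{d+1}\sum\lambda_j$. Reserve non-overlapping subintervals of $J$ of lengths $(|S_j|+1)\lambda_j\mu_j^{-|S_j|}$. Divide the $j$th equally among the sign vectors $(\sigma_i)_{i\in S_j}$ with product 1. On each piece replace $c_i$, for $i\in S_j$, by
$$1+\mu_j\sigma_ia_{ji}(x_i)\Lambda(z),$$
where $\Lambda$ is the tent function of height one on that piece. Products over proper non-empty subsets of $S_j$ cancel in the sum over $\sigma$. Hence the $c_i$ remain copula densities, and the mixture changes by exactly $e$. □

## 5. Densities without a representation

Both counterexamples in this section rest on the following property of nets.

**Lemma 5.** *Any three variables of a net can be labelled $X_1,X_2,X_3$ so that the following holds. There is a list $\omega$ of variables, containing $X_3$, given which $(X_1,X_2)$ has density*
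$$c\big(F_\omega(x_1),G_\omega(x_2)\big)\,F_\omega'(x_1)\,G_\omega'(x_2). \tag{5.1}$$
*Here $F_\omega$ and $G_\omega$ are the conditional distribution functions, and $c$ is either 1 or a copula density of the net.*

Proof: Let $X_1$ be the last of the three to be constructed. If either of the others is not a parent of $X_1$, append it to the parent list with the independence copula. Let $X_2$ be the later of the two in that list, and let $\omega$ consist of the parents preceding it. □

We use the following test functions in this section and the next. Let $\chi$ equal 1 on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Fix a smooth $\psi$ with compact support in $(0,1)$, such that $|\psi|\le1$, $\int\psi=0$ and $\beta:=\int\psi\chi>0$. Extend both periodically.

Put $m_n=2^{4^n}$ for $n\ge1$. Given a sign $\varepsilon_n(\Delta)$ for each grid cell $\Delta$ of side $1/m_n$ in $[0,1]^r$, define on $\Delta$
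$$g_n(x)=\varepsilon_n(\Delta)\prod_{i=1}^r\chi(m_nx_i),\qquad \tilde g_n(x)=\varepsilon_n(\Delta)\prod_{i=1}^r\psi(m_nx_i).$$
Both integrate to zero in each variable. For any summable sequence $(a_k)$,
$$\int g_n\sum_ka_k\tilde g_k=\beta^ra_n+O(m_n^{-3r/4}). \tag{5.2}$$
Indeed, the terms with $k>n$ vanish. A term with $k<n$ is $O((m_k/m_n)^r)$, by the bound $O(m_k^r)$ on $\partial_1\cdots\partial_r\tilde g_k$.

Let $\chi_i$ be the restriction of $\chi(m\,\cdot)$ to the $i$th interval of length $1/m$. For $K\ge1$, let $\mathcal B(m,K)$ consist of the $m\times m\times m$ arrays
$$B_{ijl}=s_l\,m^2\iint\chi_i(x)\chi_j(y)\,c(F_l(x),G_l(y))\,F_l'(x)G_l'(y)\,dx\,dy,$$
together with those obtained by permuting the three indices. Here $s_l=\pm1$, $c$ is measurable with $0\le c\le K$, and $F_l,G_l$ are $K$-Lipschitz distribution functions on $[0,1]$. All entries are bounded by $K^3$. With the Euclidean norm and inner product, put
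$$\Sigma(\delta)=\sup\{\langle\varepsilon,B\rangle:\ B\in\mathcal B(m,K),\ \|B\|_2\le\delta m^{3/2}\}.$$

**Lemma 6.** *If the entries of $\varepsilon$ are independent fair signs, then $E\,\Sigma(\delta)\le C_K\delta^{1/4}m^{5/2}$ for $0<\delta\le K^3$, where $C_K$ depends only on $K$.*

Proof: We first show that, for $0<\eta\le1$, the set $\mathcal B(m,K)$ is covered by $\exp(C_Km^2\eta^{-3/2})$ supremum-norm balls of radius $C_K\eta$.

Rescale the domain of $c$ to $[0,m]^2$. Each entry is then a signed sum of four integrals of $c$ over rectangles with sides at most $K$. The corners of these rectangles have coordinates $mF_l(i/2m)$ and $mG_l(j/2m)$. Round these coordinates down to multiples of $\eta$. Each entry changes by $O_K(\eta)$. There are at most $(K/\eta+2)^{4m^2}2^m$ choices for the rounded sequences and the signs $s_l$.

Each rectangle integral is a signed sum of $O_K(1)$ values of the double primitives of $c$ on the $m^2$ unit squares. On a unit square expand $c$ in products of Haar functions of height one, counting the constant function at level 0. The coefficients are at most $K$ in absolute value. The terms of level $(p,q)$ contribute at most $4K2^{-p-q}$ to the double primitive at any point.

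Discard the levels with $p+q>L$, where $L$ is the least positive integer with $L2^{-L}\le\eta$. Round the remaining $O(L2^L)$ coefficients to multiples of $\eta$. The error is $O_K(\eta)$. The logarithm of the number of outcomes is $O_K(\eta^{-1}\log^3(2/\eta))=O_K(\eta^{-3/2})$ per square. This proves the covering bound.

Dudley's inequality [6, 19] states that, if $0\in\mathcal T$ and $\mathcal T$ lies in the Euclidean ball of radius $R$ about 0, then
$$E\sup_{B\in\mathcal T}\langle\varepsilon,B\rangle\le C\int_0^R\sqrt{\log N(\mathcal T,\tau)}\,d\tau ,$$
where $N$ is the Euclidean covering number. Since $\|\cdot\|_2\le m^{3/2}\|\cdot\|$, we obtain the bound $C_Km^{3/2}\int_0^\delta m\,\eta^{-3/4}\,d\eta$. □

**Theorem 2.** *For every $d\ge3$ there is a positive copula density in $C^{1/2}([0,1]^d)$ that is not a margin of any bounded net. Hence, for $d\ge3$, all positive copula densities in $C^\alpha$ are margins of continuous nets if and only if $\alpha>1/2$.*

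Proof: It suffices to take $d=3$ and then append independent coordinates. Choose all the signs $\varepsilon_n$ independently at random. Fix an integer $K$ and a rational $\delta\in(0,1)$. By Lemma 6 and Markov's inequality, for each $n$ the bounds
$$\Sigma(\delta)\le4C_K\delta^{1/4}m_n^{5/2},\qquad \Sigma(K^3)\le4C_KK^{3/4}m_n^{5/2} \tag{5.3}$$
hold together with probability at least $1/2$. By independence we may fix the signs so that, for every such $K$ and $\delta$, (5.3) holds for infinitely many $n$. Put
$$f=1+\sum_nm_n^{-1/2}\tilde g_n .$$
This is a positive copula density. It is in $C^{1/2}$, because $\sum_nm_n^{-1/2}\min(1,m_nt)=O(t^{1/2})$. By (5.2),
$$m_n^{1/2}\int g_nf\longrightarrow\beta^3. \tag{5.4}$$

Suppose that $f$ is a margin of a bounded net. In (5.1) the functions $c$, $F_\omega'$ and $G_\omega'$ are bounded by some integer $K$. Let $m=m_n$. For each $l$, draw $\omega$ conditionally on $X_3$ lying in the $l$th interval, and set $F_l=F_\omega$, $G_l=G_\omega$ and $s_l=\chi(mX_3)$. This gives a random array $B\in\mathcal B(m,K)$ with
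$$\int g_nf=m^{-3}E\langle\varepsilon_n,B\rangle .$$

The number $m^{-3}E\|B\|_2^2$ is the expected squared $L^2$ norm of the projection of (5.1) onto the span of the functions $\chi_i\otimes\chi_j$. These spans are orthogonal for different $n$. So the number tends to zero, and $\Pr(\|B\|_2>\delta m^{3/2})\to0$. Along the values of $n$ satisfying (5.3), we get
$$m_n^{1/2}\int g_nf\le4C_K\delta^{1/4}+o(1).$$
For small $\delta$ this contradicts (5.4). The last assertion follows with Corollary 1. □

The next estimate is cruder than Lemma 6, but it allows arbitrary weights and needs no monotonicity.

**Lemma 7.** *For each $M\ge2$ there is an $M\times M\times M$ array of signs $\varepsilon$ with the following property, which also holds after any permutation of the indices.*

*Let $u$ and $v$ range over unit cubes, and let $|\Psi(u,v)|\le1$. Let $\omega$ be random, and let $l(\omega)$ be uniform on $\{1,\dots,M\}$. Let $i_\omega(u)$, $j_\omega(v)$ be indices and $a_\omega(u)$, $b_\omega(v)$ be numbers in $[-1,1]$, all jointly measurable. Suppose that, for some $K\ge1$ and all $i,j,\omega$,*
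$$\int_{i_\omega=i}|a_\omega|\,du\le K/M,\qquad\int_{j_\omega=j}|b_\omega|\,dv\le K/M .$$
*Then*
$$\Big|E\iint\Psi\,a_\omega b_\omega\,\varepsilon\big(i_\omega(u),j_\omega(v),l(\omega)\big)\,du\,dv\Big|\le3K\Big(\frac{\log2M}{M}\Big)^{1/4}.$$

Proof: Take independent fair signs. Fix $l\ne l'$, maps $\pi,\rho$ of $\{1,\dots,M\}$ to itself, and signs $s_i,t_j$. Conditionally on the slice $l'$, Hoeffding's inequality shows that
$$\Big|\sum_{i,j}s_it_j\,\varepsilon(i,j,l)\,\varepsilon(\pi i,\rho j,l')\Big|\le4M^{3/2}\sqrt{\log2M} \tag{5.5}$$
fails with probability at most $2(2M)^{-8M}$. Counting the three directions, there are at most $3M^2(2M)^{2M}$ choices. So some array satisfies (5.5) for all of them.

Apply the Cauchy–Schwarz inequality in $(u,v)$ to remove $\Psi$. The square of the quantity to be bounded is then at most $E|J|$, where $\omega'$ is an independent copy of $\omega$ and
$$J=\iint a_\omega a_{\omega'}b_\omega b_{\omega'}\ \varepsilon(i_\omega,j_\omega,l(\omega))\,\varepsilon(i_{\omega'},j_{\omega'},l(\omega'))\,du\,dv .$$

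Suppose that $l(\omega)\ne l(\omega')$. On each set $\{i_\omega=i\}$, replace $i_{\omega'}(u)$ by the index $\pi i$ that maximizes the absolute value of the inner integral over $v$. Choose $s_i$ to be the sign of that integral. The total weight of the set is at most $K/M$. Then do the same in $v$. By (5.5),
$$|J|\le4K^2\sqrt{\log(2M)/M}.$$
The case $l(\omega)=l(\omega')$ has probability $1/M$, and there $|J|\le1$. The bound follows. □

For the rest of the paper, let
$$\gamma=\sum_n2^{-n-1}\tilde g_n \tag{5.6}$$
on $[0,1]^3$, with the signs given by Lemma 7 for $M=m_n$. This function is continuous, and $|\gamma|\le1/2$.

**Theorem 3.** *The continuous positive copula density $1+\gamma$ is not a margin of any net with finite information.*

Proof: Suppose that it is a margin of a net with information $I<\infty$, and use Lemma 5. Evaluate each of the three factors in (5.1) at the random variables. Its expected logarithm is a mutual information or the information of $c$, so it is at most $I$. The negative part of the logarithm has expectation at most 1. Hence, for $K>1$, the probability that some factor exceeds $K$ is at most $3(I+1)/\log K$.

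On the complementary event substitute $u=F_\omega(x_1)$ and $v=G_\omega(x_2)$. Apply Lemma 7 with $\Psi=K^{-1}c\,1_{\{c\le K\}}$. Include the indicators of $F_\omega'\le K$ and $G_\omega'\le K$, and the factors $\chi$, in $a_\omega$ and $b_\omega$. This gives
$$|E\,g_n(X)|\le3K^2\Big(\frac{\log2m_n}{m_n}\Big)^{1/4}+\frac{3(I+1)}{\log K}.$$
For $K=m_n^{1/16}$ the right side is $O(4^{-n})$. By (5.2) the left side is asymptotic to $\beta^32^{-n-1}$, a contradiction. □

Remark: Any Hölder exponent $\alpha\in(0,1]$ suffices for finite information. This follows from a dyadic decomposition of the kind used by Li and El Gamal [13]. The lower dyadic step approximations of $f$ express it as a mixture of uniform densities on cubes. The cubes of side $2^{-j}$ have total weight $O(2^{-j\alpha})$. Let one hidden variable select the cube. The resulting Markov tree has information $O(\sum_jj2^{-j\alpha})$, although its copula densities are in general unbounded.

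## 6. Regular vines

In this section a regular vine is always simplified. Deleting conditioned variables of the top edge one at a time, as in Corollary 2, shows that it is a net.

Call the singletons and the complete unions of edges *nodes*. We use the following facts from Lemmas 5 and 6 of [4]. A node $A$ with $|A|\ge2$ belongs to a unique edge, with a conditioned pair $\{a,b\}$, and $A-a$ and $A-b$ are nodes. If $|A|\ge3$, then $A-a-b$ is also a node, and $a$ is a conditioned variable of $A-b$.

Let $|S|\ge2$. Start from any node containing $S$ and keep deleting conditioned variables outside $S$. We reach a node containing $S$ whose conditioned pair lies in $S$. In particular, every pair is a conditioned pair. Since there are as many edges as pairs, $\{i,j\}$ is the conditioned pair of exactly one node $A(i,j)$. Two consequences will be used repeatedly:

- Every node containing $i$ and $j$ contains $A(i,j)$.
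- There is a smallest node $\langle S\rangle$ containing $S$, and its conditioned pair lies in $S$.

By [3], the density of the variables in a node $A$ is the product of the copula factors of the pairs in $A$. The factor of $\{i,j\}$ has arguments $F(x_i|x_D)$ and $F(x_j|x_D)$, where $D=A(i,j)-i-j$.

Fix a node $W$. For $j\notin W$ put $A_j=\langle W\cup\{j\}\rangle$, and write $i\preceq j$ if $i\in A_j-W$.

**Lemma 8.** *The relation $\preceq$ is a partial order in which the predecessors of each element form a chain. Distinct $i,j\notin W$ are incomparable if and only if $W\subset A(i,j)$.*

Proof: The conditioned pair of $A_j$ cannot lie in $W$, since then $A_j\subset W$. So it is $\{j,w\}$ with $w\in W$, and $A_j-j$ is a node containing $W$. If this node is not $W$, its conditioned pair is $\{k,w\}$ with $k\notin W$, and then it equals $A_k$. Thus either $A_j=W\cup\{j\}$ or $A_j=A_k\cup\{j\}$ for some $k\ne j$. This proves the first assertion.

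Suppose that $i\prec j$ and $W\subset A(i,j)$. Then $A(i,j)=A_j$, which is impossible because the conditioned pair of $A_j$ meets $W$.

Conversely, let $i$ and $j$ be incomparable. The node $\langle W\cup\{i,j\}\rangle$ is contained in neither $A_i$ nor $A_j$. Its conditioned pair therefore lies in neither $W\cup\{i\}$ nor $W\cup\{j\}$, so it is $\{i,j\}$. □

**Lemma 9.** *In a bounded regular vine put $\xi_j=F(X_j\mid X_{A_j-j})$ for $j\notin W$. Then the vector $\xi$ is independent of $X_W$ and has a bounded density $\Psi$. Each $X_j$, $j\notin W$, is a function of $X_W$ and $(\xi_i)_{i\preceq j}$.*

Proof: The last statement follows by inverting the conditional distribution functions along the chain of predecessors.

We claim that the arguments of the factor of an incomparable pair $\{i,j\}$ are functions of $\xi$ alone. Use induction on $|A(i,j)|$. The node $A(i,j)-j$ contains $W$ and equals $A(i,k)$ for some $k$. If $k\in W$, this node is $A_i$, and the first argument is $\xi_i$. Otherwise $\{i,k\}$ is incomparable by Lemma 8. The first argument is then obtained by applying a fixed function $h$ to the two arguments of $\{i,k\}$. The second argument is treated in the same way.

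Let $\Psi(\xi)$ be the product of the factors of all incomparable pairs. The remaining factors multiply to
$$f_W(x_W)\prod_{j\notin W}f(x_j\mid x_{A_j-j}).$$
The product over $j$ is the Jacobian of the triangular change of variables to $\xi$. So $(X_W,\xi)$ has density $f_W(x_W)\Psi(\xi)$. □

**Lemma 10.** *Suppose that a regular vine has at least $7p-4$ observed variables, where $p\ge1$. Then there are a node $W$ and disjoint sets $L,R,H$, each of $p$ observed variables, with the following properties. The set $H$ lies in $W$, the sets $L$ and $R$ lie outside $W$, and no element of $L$ is comparable with an element of $R$.*

Proof: Start at the top node. If a conditioned variable is hidden, delete it. If both are observed, mark them and delete both. Stop when $3p-2$ pairs have been marked. The remaining node $W$ contains at least $p$ observed variables, from which we choose $H$. By Lemma 8 each marked pair is incomparable.

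Call $j$ *heavy* if the subtree $\{i:i\succeq j\}$ contains at least $p$ marked variables. If two heavy elements are incomparable, their subtrees supply $L$ and $R$.

Otherwise the heavy elements form a chain, which contains at most one member of each marked pair. At least $3p-2$ marked variables then lie in the subtrees rooted at the minimal non-heavy elements. These subtrees are mutually incomparable, and each has at most $p-1$ marked variables. Collect subtrees until at least $p$ marked variables have been taken. At most $2p-2$ are taken, so at least $p$ remain. □

**Theorem 4.** *Let $d\ge3$ and $0<\alpha<\frac14\lfloor(d+4)/7\rfloor$. There is a positive copula density in $C^\alpha([0,1]^d)$ that is not a margin of any bounded simplified regular vine.*

Proof: Put $p=\lfloor(d+4)/7\rfloor$ and choose $\alpha<\alpha'<p/4$. Let $(L_n,R_n,H_n)$ run through all triples of disjoint $p$-subsets of $\{1,\dots,d\}$, each infinitely often. Form $g_n$ and $\tilde g_n$ in these $3p$ coordinates. Use the array of Lemma 7 with $M=m_n^p$, its three indices being the cells of the three blocks. Put
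$$f=1+a\sum_nm_n^{-\alpha'}\tilde g_n .$$
For small $a>0$ this is a positive copula density, and any $p$ of its coordinates are independent. It is in $C^\alpha$, because $\tilde g_n$ has $C^\alpha$ norm $O(m_n^\alpha)$. Terms on different sets of coordinates are orthogonal, so (5.2) gives
$$\int g_nf\sim a\beta^{3p}m_n^{-\alpha'}. \tag{6.1}$$

Suppose that $f$ is a margin of a bounded regular vine, with univariate conditional densities at most $K$. Take $W,L,R,H$ from Lemma 10, and consider the $n$ for which $(L_n,R_n,H_n)=(L,R,H)$. By Lemma 9, $\int g_nf$ is an expectation over $\omega=X_W$ of an integral against $\Psi(\xi)\,d\xi$.

Fix all coordinates of $\xi$ except $u=\xi_L$ and $v=\xi_R$. Then $X_L$ is a function of $(\omega,u)$, and $X_R$ is a function of $(\omega,v)$. Take the elements of $L$ in an order compatible with $\preceq$. Once the earlier coordinates of $u$ are fixed, the values of $\xi_j$ that place $X_j$ in a given interval of length $1/m_n$ have measure at most $K/m_n$. So the values of $u$ that place $X_L$ in a given cell have measure at most $K^p/M$. The same holds for $R$.

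The cell of $X_H$ is a uniformly distributed function of $\omega$. Apply Lemma 7, with the factors $\chi$ included in $a_\omega$ and $b_\omega$, and then integrate over the fixed coordinates. We get
$$\int g_nf=O\big((m_n^{-p}\log m_n)^{1/4}\big),$$
which contradicts (6.1). □

A Markov tree is a regular vine with independence copulas above the first tree. Theorem 4 and Proposition 2 therefore show that the critical exponent for regular vines is of order $d$. In particular, Corollary 1 fails for regular vines when $d\ge17$. Corollary 2 already fails for them in dimension five.

**Theorem 5.** *With $\gamma$ as in (5.6), the density*
$$f(x)=1+\gamma(x_1,x_2,x_3)(1-2x_4)(1-2x_5)$$
*satisfies the hypotheses of Corollary 2, but is not a margin of any bounded simplified regular vine.*

Proof: On the vine whose first tree is the path $4,1,2,3,5$, all conditional copulas of $f$ are the independence copula, except the last. That one has density $1+\gamma\,(1-2u)(1-2v)$. So Corollary 2 applies.

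Suppose that $f$ is a margin of a bounded regular vine. Relabel $1,2,3$ so that $\langle\{1,2,3\}\rangle$ has conditioned pair $\{1,2\}$, and take $W=\{3\}$. By Lemma 8, the elements 1 and 2 are incomparable. Since predecessors form a chain, each of $X_4$ and $X_5$ depends on at most one of $\xi_1$ and $\xi_2$.

Repeat the argument of Theorem 4 with $L=\{1\}$ and $R=\{2\}$, including each of $1-2X_4$ and $1-2X_5$ in $a_\omega$ or $b_\omega$. It gives
$$E\big[g_n(X_1,X_2,X_3)(1-2X_4)(1-2X_5)\big]=O\big((m_n^{-1}\log m_n)^{1/4}\big).$$
By (5.2) the left side is asymptotic to $\beta^32^{-n-1}/9$, a contradiction. □

## 7. Conclusions

For positive densities with Hölder exponent above $1/2$, the simplifying assumption can be met exactly by adding $3d-2$ hidden variables, with every bivariate copula density continuous and positive. For $d\ge3$ the exponent cannot be lowered.

The choice of graph is essential. In a regular vine every argument of a copula comes from the recursion along the edges. A general net may also integrate out a variable before forming a residual. Theorems 4 and 5 show that, with copula densities bounded above and below, no finite number of hidden variables replaces this operation.

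The Representation Theorem is an existence result. Its copulas oscillate rapidly, and it does not provide a method of estimation. We have not determined the exact critical exponent for regular vines, only that it lies between $\frac14\lfloor(d+4)/7\rfloor$ and $d/2$.
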